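# A One-Pass Proof of the Generalization Bounds for the Linear Label Distribution Learning Machine

Claude

*Autonomous unpublished manuscript*

## Abstract

The Label Distribution Learning Machine (LDLM) of Wang & Geng (2021) is supported by two uniform generalization theorems, which involve three different losses. We give a short proof of both in their original setting: an i.i.d. sample, bounded inputs, norm-bounded linear predictors, fixed margin parameters and, for the error-probability bound, labels drawn from the label distribution. First, we show that each of the three losses dominates an instance of one cost-sensitive ramp loss. Second, we bound that loss with a single supermartingale, which exchanges training instances for linear noise one at a time. Hoeffding's lemma is the only result we quote. The proof recovers the stated constants, lowers one of them from $4$ to $2\sqrt2$, and drops the restriction $\beta\le\beta_x$ on the adaptive margin.

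## 1. Introduction

In Label Distribution Learning (LDL) (Geng, 2016), the supervision for an instance is a probability vector over the labels. A classifier is obtained by fitting this vector and predicting the label with the top score. Because a good fit need not put the right label on top, Wang & Geng (2021) designed the Support Vector Regression Machine (SVRM) and its extension LDLM. Their main theoretical results are uniform generalization bounds for these two linear models (their Theorems 3 and 6).

These bounds involve a $\rho$-insensitive $L_1$ loss, a multi-class margin loss and an adaptive $L_1$ loss. The usual way to prove such bounds requires **several passes over the sample**. One pass establishes concentration, another symmetrizes, and further passes strip off the nonlinear parts of the loss by contraction. The $L_1$ losses and the margin loss are also treated by different arguments.

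The distinction between the losses is unnecessary. For example, the score vector $(0.8,0.2,0.1)$ is at $L_1$ distance $0.5$ from the target $(1,0,0)$. This distance alone forces the first score to exceed each other score by at least $0.5$. An $L_1$ guarantee is therefore already a margin guarantee. The passes can be merged as well, by following one quantity that contains the observed part of the sample and has noise in place of the rest.

For i.i.d. bounded inputs, norm-bounded linear predictors and fixed margin parameters, we contribute the following:

1. We prove a cost-sensitive margin bound in one pass over the sample, from Hoeffding's lemma alone (Lemma 1 and Theorem 1).
2. We deduce the SVRM theorem by two pointwise comparisons, with $2\sqrt2$ in place of $4$ in its margin branch (Theorem 2).
3. When the label distribution is the conditional law of the label, we deduce the LDLM theorem by one more comparison, for every fixed $\beta\ge0$ (Theorem 3).

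Section 2 discusses earlier work and Section 3 sets up the approach. Section 4 states the bounds for SVRM and LDLM. Section 5 contains the proofs and compares them with the existing routes, and Section 6 concludes.

## 2. Related Work

We draw on two lines of research: generalization bounds based on margins, and potential functions from online learning.

Koltchinskii & Panchenko (2002) and Bartlett & Mendelson (2002) developed the Rademacher method, which combines the inequality of McDiarmid (1989) with symmetrization and contraction (Ledoux & Talagrand, 1991). Meir & Zhang (2003) gave a short proof of contraction by comparing two maximizers. Kuznetsov et al. (2014) obtained multi-class margin bounds linear in the number of classes; see also Mohri et al. (2018). Maurer (2016) and Cortes et al. (2016) extended contraction to vector-valued predictors through the Khintchine inequality, and Cortes et al. (2025) used vector contraction for cost-sensitive classification. For LDL, Wang & Geng (2019) related the $L_1$ loss to the classification error by a plug-in argument (cf. Devroye et al., 1996).

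Our loss is a variant of the additive margin loss of Cortes et al. (2016). Our Lemma 1 combines the two-maximizer comparison of Meir & Zhang and Maurer with the exchange of independent copies used in symmetrization. Unlike those works, we apply the comparison directly to the centered loss, so the Rademacher complexity of a loss class never appears.

Rakhlin et al. (2012) analyzed online learning through *relaxations*, including random-playout potentials in which the past consists of real losses and the future of signed noise. Our supermartingale has this form. We use it to prove uniform convergence, with noise adapted to differences between label scores.

## 3. The Replacement Approach

This section fixes the notation, defines the loss, and states the replacement lemma and the margin bound that it yields.

### 3.1. Notations

The labels are $1,\dots,m$ with $m\ge2$. The instances $x_1,\dots,x_n\in\mathbb R^q$ are i.i.d. from a distribution $\mathcal D$ on a set $\mathcal X$ on which $\|x\|_2\le r$. Each $x$ has a label distribution $d_x=(d_x^1,\dots,d_x^m)$. The optimal label $y_x$ maximizes $d_x^j$, and the sub-optimal label $y'_x$ maximizes $d_x^j$ over $j\ne y_x$.

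Let $r,\Lambda>0$, and define

$$\mathcal W=\{W=[w_1,\dots,w_m]:\|w_j\|_2\le\Lambda\text{ for all }j\},\qquad \mathcal F=\{x\mapsto W^\top x:W\in\mathcal W\}.$$

For $f\in\mathcal F$, the predicted label $\hat y_x$ maximizes $f_j(x)=w_j\cdot x$. Ties are broken by any fixed rule, and all functions of $x$ are assumed measurable. We write $[s]_+=\max\{s,0\}$, $e_j$ for the $j$th unit vector, and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. For $0<\delta<1$, set

$$K=2\sqrt2\,r\Lambda\sqrt{\frac{m(m-1)}{n}},\qquad K_0=\frac{2\sqrt2\,r\Lambda m}{\sqrt n},\qquad t_\delta=\sqrt{\frac{\log(1/\delta)}{2n}}.$$

The constant $K_0$ is the one used by Wang & Geng (2021), and $K<K_0$.

### 3.2. Cost-Sensitive Ramp Loss

Fix a margin $\gamma>0$. For each $x$, fix a reference label $a_x$ and costs $c_x(j)\in[0,1]$ with $c_x(a_x)=0$. Let $J_x=\{j:c_x(j)>0\}$.

**Definition 1.** *The cost-sensitive ramp loss is*

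$$g(W,x)=\min\Big\{1,\ \max_{j\in J_x}\Big[c_x(j)+\frac{(w_j-w_{a_x})\cdot x}{\gamma}\Big]_+\Big\},$$

*where an empty maximum is $0$. Its mean is $G(W)=\mathbb E_x\,g(W,x)$.*

This loss bounds the cost of the prediction:

$$c_x(\hat y_x)\le g(W,x).\tag{1}$$

Indeed, if $\hat y_x\notin J_x$, the left side is zero. Otherwise take $j=\hat y_x$, whose score is at least that of $a_x$.

### 3.3. Replacement by Linear Noise

**Definition 2.** *Draw $x\sim\mathcal D$ and independent uniform signs $\epsilon_1,\dots,\epsilon_m$. The noise matrix is*

$$V=\frac2\gamma\sum_{j\in J_x}\epsilon_j\,x\,(e_j-e_{a_x})^\top,\qquad\text{so that}\qquad \langle V,W\rangle=\frac2\gamma\sum_{j\in J_x}\epsilon_j\,(w_j-w_{a_x})\cdot x .$$

The matrices $V$ and $-V$ have the same law. Since the signs are orthonormal and $|J_x|\le m-1$,

$$\mathbb E\|V\|_{\mathrm F}^2\le 8(m-1)r^2/\gamma^2.\tag{2}$$

**Lemma 1.** *For every nonempty finite $\mathcal W_0\subseteq\mathcal W$ and every $u:\mathcal W_0\to\mathbb R$,*

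$$\mathbb E_x\max_{W\in\mathcal W_0}\big[u(W)+G(W)-g(W,x)\big]\le\mathbb E_V\max_{W\in\mathcal W_0}\big[u(W)+\langle V,W\rangle\big].$$

In words, one training instance raises the expected maximum by no more than one copy of the noise does, whatever else is being maximized. Applying this once to each instance gives the margin bound.

**Theorem 1.** *Fix $\gamma$, the reference labels and the costs as above. Suppose that the values of $g$ on $\mathcal W\times\mathcal X$ lie in an interval of length $b>0$; the choice $b=1$ is always valid. With probability at least $1-\delta$, all $W\in\mathcal W$ satisfy*

$$\mathbb E_x\,c_x(\hat y_x)\le\frac1n\sum_{i=1}^n g(W,x_i)+\frac K\gamma+b\,t_\delta .$$

## 4. Theoretical Analysis

### 4.1. Generalization Analysis of SVRM

The risk is $R(f)=\mathbb P(\hat y_x\ne y_x)$. The empirical $\rho$-insensitive loss and margin loss are

$$\hat R_\rho(f)=\frac1n\sum_{i}\frac{\big[\|f(x_i)-e_{y_{x_i}}\|_1-\rho\big]_+}{1-\rho},\qquad \tilde R_\rho(f)=\frac1n\sum_i\sum_{j\ne y_{x_i}}\frac{\big[\rho-f_{y_{x_i}}(x_i)+f_j(x_i)\big]_+}{\rho}.$$

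Including $j=y_{x_i}$ in the last sum would only weaken the bound below.

**Theorem 2.** *In the setting of Section 3.1, fix $0<\rho<1$. Each of the following holds with probability at least $1-\delta$, uniformly over $f\in\mathcal F$:*

$$R(f)\le\hat R_\rho(f)+\frac{K}{1-\rho}+t_\delta,\tag{3}$$

$$R(f)\le\min\Big\{\hat R_\rho(f)+\frac K{1-\rho},\ \tilde R_\rho(f)+\frac K\rho\Big\}+t_{\delta/2}.\tag{4}$$

*If $K$ is replaced by $K_0$ in (3), both hold on a single event of probability at least $1-\delta$.*

Theorem 3 of Wang & Geng (2021) has the larger terms $K_0/(1-\rho)$ and $4r\Lambda m/(\rho\sqrt n)=\sqrt2K_0/\rho$. It therefore follows, whether its two bounds are read separately or jointly. The proof also explains the trade-off between $1/(1-\rho)$ and $1/\rho$: the two branches are the same margin bound, taken at margins $1-\rho$ and $\rho$.

### 4.2. Generalization Analysis of LDLM

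Now let $y$ be a random label with $\mathbb P(y=j\mid x)=d_x^j$. Put $L_1^*=\mathbb P(y_x\ne y)$ and $L_2^*=\mathbb P(y'_x\ne y)$. The empirical adaptive margin loss is

$$\hat R_\beta(f)=\beta+\frac1n\sum_i[\xi(x_i)-\beta]_+,\qquad\text{where}\quad \xi(x)=\sum_{j\ne y_x}|f_j(x)-d_x^j|.$$

**Theorem 3.** *In the setting of Section 3.1, with $y$ as above, fix $0<\rho<1$ and $\beta\ge0$. With probability at least $1-\delta$, all $f\in\mathcal F$ satisfy*

$$\mathbb P(\hat y_x\ne y)\le\min\Big\{L_1^*+\hat R_\rho(f)+\frac K{1-\rho},\ L_2^*+\hat R_\beta(f)+K\Big\}+t_{\delta/2}.$$

This implies Theorem 6 of Wang & Geng (2021). That theorem has $K_0$ in place of $K$, and it also requires $\beta$ to be at most the gap $\beta_x$ between the second and third largest description degrees, for every $x$.

## 5. Proofs and Discussion

The one result we quote is **Hoeffding's lemma** (Hoeffding, 1963): if $Z$ takes values in an interval of length $b$, then $\mathbb E\,e^{\lambda(Z-\mathbb EZ)}\le e^{\lambda^2b^2/8}$ for every real $\lambda$.

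### 5.1. Proof of Lemma 1

Fix $x,W,W'$. For $j\in J_x$, let $\Delta_j$ be the change in $(w_j-w_{a_x})\cdot x/\gamma$ when $W$ is replaced by $W'$. For each $k\in J_x$ we have $\Delta_k=\mathbb E_\epsilon[\epsilon_k\sum_j\epsilon_j\Delta_j]$. Hence

$$g(W',x)-g(W,x)\le\max_{k\in J_x}|\Delta_k|\le\mathbb E_\epsilon\Big|\sum_{j\in J_x}\epsilon_j\Delta_j\Big|=\tfrac12\,\mathbb E_\epsilon|\langle V,W'-W\rangle|.\tag{5}$$

Now draw $x,x'$ independently from $\mathcal D$. Let $W$ and $W'$ be the first maximizers, in a fixed ordering of $\mathcal W_0$, of $u+G-g(\cdot,x)$ and $u+G-g(\cdot,x')$ respectively. They have the same law. Moreover $\mathbb E\,G(W)=\mathbb E\,g(W',x)$, because $W'$ is independent of $x$. Build $V$ from $x$ and fresh signs. By (5), the left side of the lemma is

$$\mathbb E\Big[\frac{u(W)+u(W')}2+g(W',x)-g(W,x)\Big]\le\frac12\,\mathbb E\Big[u(W)+u(W')+|\langle V,W'-W\rangle|\Big].$$

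Whichever sign $\langle V,W'-W\rangle$ has, the last bracket is at most

$$\max_{\mathcal W_0}\big[u+\langle V,\cdot\rangle\big]+\max_{\mathcal W_0}\big[u+\langle -V,\cdot\rangle\big].$$

Both terms have the same expectation, which is the right side of the lemma. ∎

### 5.2. Proof of Theorem 1

Take a nonempty finite $\mathcal W_0\subseteq\mathcal W$. Let $V_1,\dots,V_n$ be independent copies of $V$, independent of the sample. For $k=0,\dots,n$, define

$$X_k=\mathbb E_{V_{k+1},\dots,V_n}\max_{W\in\mathcal W_0}\Big[\sum_{i\le k}\big(G(W)-g(W,x_i)\big)+\sum_{i>k}\langle V_i,W\rangle\Big].$$

Then $X_n/n$ is the largest gap between mean and empirical loss on $\mathcal W_0$. At the other end, $\|W\|_{\mathrm F}\le\sqrt m\Lambda$ and the $V_i$ are independent and centered. So Cauchy–Schwarz and (2) give

$$X_0\le\sqrt m\Lambda\,\big(n\,\mathbb E\|V\|_{\mathrm F}^2\big)^{1/2}\le nK/\gamma .$$

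Condition on $x_1,\dots,x_{k-1}$. Apply Lemma 1 with $u$ equal to the sum of all terms with $i\ne k$, and then average over $V_{k+1},\dots,V_n$. This shows that the conditional mean of $X_k$ is at most $X_{k-1}$. Also, $x_k$ enters $X_k$ only through $g(W,x_k)$, so $X_k$ conditionally lies in an interval of length $b$. For $\lambda>0$, Hoeffding's lemma therefore gives

$$\mathbb E\big[e^{\lambda(X_k-X_{k-1})}\mid x_1,\dots,x_{k-1}\big]\le e^{\lambda^2b^2/8}.$$

Iterating over $k$ and applying Markov's inequality with $\lambda=4t_\delta/b$ yields

$$\mathbb P\big(X_n/n>K/\gamma+b\,t_\delta\big)\le e^{-\lambda nbt_\delta+n\lambda^2b^2/8}=e^{-2nt_\delta^2}=\delta .$$

Finally, let $\mathcal W_0$ increase to a countable dense subset of $\mathcal W$. The failure events increase, and the gap is continuous in $W$, so the same bound holds over all of $\mathcal W$. Inequality (1) finishes the proof. ∎

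### 5.3. Proofs of Theorems 2 and 3

**Proof of Theorem 2.** Take $a_x=y_x$, and $c_x(j)=1$ for $j\ne y_x$. Then $\mathbb E\,c_x(\hat y_x)=R(f)$ and

$$g(W,x)\le\max_{j\ne y_x}\big[\gamma+f_j(x)-f_{y_x}(x)\big]_+/\gamma .$$

For $\gamma=\rho$, bounding the maximum by the sum shows that the empirical mean of $g$ is at most $\tilde R_\rho(f)$. For $\gamma=1-\rho$, it is at most $\hat R_\rho(f)$, because every $j\ne y_x$ satisfies

$$1+f_j(x)-f_{y_x}(x)\le|1-f_{y_x}(x)|+|f_j(x)|\le\|f(x)-e_{y_x}\|_1 .$$

Theorem 1 with $b=1$ and $\gamma=1-\rho$ gives (3). Applying it at both margins, each with $\delta/2$, gives (4).

For the joint statement, note that $g\ge1-2r\Lambda/\gamma$. So in the application with $\gamma=1-\rho$ and $\delta/2$ we may take $b=\min\{1,2r\Lambda/\gamma\}$. Since $t_{\delta/2}\le t_\delta+1/\sqrt{2n}$ and $m-\sqrt{m(m-1)}\ge1/2$,

$$b\,t_{\delta/2}\le t_\delta+\frac{\sqrt2\,r\Lambda}{\gamma\sqrt n}\le t_\delta+\frac{K_0-K}{\gamma}.$$

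The resulting event gives both (4) and the version of (3) with $K_0$. ∎

**Proof of Theorem 3.** We have $\mathbb P(\hat y_x\ne y)=1-\mathbb E\,d_x^{\hat y_x}$. Thus

$$\mathbb P(\hat y_x\ne y)-L_1^*=\mathbb E\big[d_x^{y_x}-d_x^{\hat y_x}\big]\le R(f),$$

and (3) with $\delta/2$ gives the first branch.

For the second branch, take $\gamma=1$, $a=a_x=y'_x$ and $c_x(j)=[d_x^{a}-d_x^j]_+$. Then $\mathbb P(\hat y_x\ne y)-L_2^*\le\mathbb E\,c_x(\hat y_x)$. If $j\in J_x$, then $j$ and $a$ are distinct and neither is $y_x$. Hence

$$c_x(j)+f_j(x)-f_a(x)=\big(d_x^a-f_a(x)\big)+\big(f_j(x)-d_x^j\big)\le\xi(x).$$

So $g(W,x)\le\xi(x)\le\beta+[\xi(x)-\beta]_+$. Theorem 1 with $b=1$ and $\delta/2$ gives the second branch, and a union bound combines the two. ∎

### 5.4. Comparison with Existing Routes

The main text of Wang & Geng (2021) contains no proofs, and we have not seen their supplementary material. We therefore compare with the two shortest routes that we know how to assemble from published tools. Both start from the Rademacher generalization theorem.

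| Step | Scalar contraction | Vector contraction | This paper |
|---|---|---|---|
| Concentration | McDiarmid's inequality | McDiarmid's inequality | Hoeffding's lemma on $X_k$ |
| Removing the mean | Ghost sample and symmetrization | Ghost sample and symmetrization | Lemma 1 |
| Removing the loss | Contraction, applied twice for an $L_1$ loss | Vector contraction | The same use of Lemma 1 |
| Maximum over labels | A separate multi-class margin theorem | Sharp Khintchine inequality | The one-line bound (5) |

The scalar route needs different arguments for the $L_1$ losses and the margin loss. It does give the constant $2$ rather than $2\sqrt2$ in the $L_1$ branches, so we do not claim the best constants.

The vector route can treat all three losses through Definition 1, but its direct application misses the stated constant. The loss $g$ is $\sqrt2/\gamma$-Lipschitz in the Euclidean norm of the scores, and Maurer's inequality costs another factor $\sqrt2$. With the factor $2$ from symmetrization, this gives $4$ where $2\sqrt2$ is required. Attaching the signs to score *differences*, as in Definition 2, avoids both this loss and the Khintchine inequality.

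Each of these routes includes a martingale argument for concentration and at least one further induction over the sample for contraction. Our proof has a single induction, written out in full in Section 5.2.

## 6. Conclusion

We have proved the SVRM and LDLM generalization theorems of Wang & Geng (2021) from one loss, one replacement lemma and one supermartingale. The three training losses enter only through pointwise comparisons.

The results keep the limitations of the originals. Predictors are linear and norm-bounded, inputs are bounded, $\rho$ is fixed before sampling, and the complexity term grows linearly in $m$. Whether an equally short argument can improve the dependence on $m$ is left for future work.
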